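# A Short Proof of the Equivalence between Path and Particle Weights for Guided Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Monte Carlo can correct a guided diffusion sampler in two ways. URGE weights each trajectory by a Girsanov factor, whereas FK-Corrector and AFDPS weight each particle by a potential. The equivalence theorem of Wang et al. (2026) says that the path weight, conditioned on its endpoint, grows at the rate given by the particle potential. Their argument reverses the diffusion and passes to backward Itô integrals. We give a proof that needs only Itô's formula, a Lipschitz change of variables and a Taylor expansion. It estimates every remainder, gives locally uniform convergence, and allows an arbitrary regular starting density. It also makes explicit a hypothesis on that density which the original proof uses and the printed statement omits.

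## 1 Introduction

A diffusion model generates samples by simulating a stochastic differential equation. To favor samples of high reward, one adds a guidance term to the drift. The guided process generally misses the reward-tilted distribution, and sequential Monte Carlo (SMC) is a standard way to repair it (Wu et al., 2023).

Two kinds of SMC weight are in use. FK-Corrector (Skreta et al., 2025) and AFDPS (Chen et al., 2025) integrate a potential that contains a score and Laplacians. URGE (Wang et al., 2026) uses a likelihood ratio of paths that contains neither. The main theorem of Wang et al., their Theorem 3.3, recovers the first weight from the second by conditioning on the endpoint of a short trajectory. Such conditioning suggests the theory of time reversal, which raises the question:

> **Can the equivalence be proved without constructing the reversed diffusion?**

It can, for two reasons. The guidance is a gradient, so the weight can be written without a stochastic integral. The noise is additive, so for a fixed noise path the map from starting point to endpoint preserves volume up to a factor $1+O(t-s)$. That error is too small to affect the limit, and only two moments of a Gaussian vector remain to be computed.

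**Earlier work.** Wang et al. use the time reversal theory of Haussmann and Pardoux (1986), convert a forward stochastic integral into a backward one, and expand the exponential. He et al. (2025, Appendix H.4) use such a conversion to relate their path weights to FK-Corrector. L. Wang et al. (2026) expand a related one-step Gaussian weight, conditioning on the start of the step. Backward conditional derivatives go back to Nelson (1967). Darses and Nourdin (2006, Proposition 4) prove Nelson's chain rule by Taylor expansion, starting from a time reversal theorem. One can also write the conditional weight as a ratio of two Fokker–Planck solutions and differentiate it. To do so pointwise requires classical regularity, which a Lipschitz drift does not guarantee.

Our ingredients are classical. Removing the stochastic integral from a gradient Girsanov density is familiar from exact simulation (Beskos and Roberts, 2005). Our change of variables is an additive-noise form of the reverse representation of Milstein et al. (2004) and Bayer and Schoenmakers (2014, Theorem 3.2), which is stated there for $C^2$ coefficients. We prove the form we need. What we add is their combination, in which the Jacobian never has to be computed.

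**Contribution.**

- We prove the equivalence theorem in three elementary steps (Theorem 3.3 and Appendix A).
- We find the limit for every admissible starting density. This shows which starting law the equivalence requires.
- For completeness, we verify the regularity of the densities and prove the companion statement on the terminal law. Both arguments are standard, and Appendix A uses neither.

| | Wang et al. (2026, Appendix B.4) | This paper |
|---|---|---|
| Conditioning on the endpoint | time reversal theorem | change of variables |
| Stochastic integral | converted to a backward integral | removed |
| Itô's formula applied to | $r$ and $\nabla(r-G)$ | $G$ |
| Regularity of the density | $C^2$ | $C^1$ |
| Remainders | not estimated | locally uniform |

*Table 1: What the two proofs use.*

## 2 Methodology: Two Weights for One Guided Diffusion

### 2.1 Reward Tilting and Guidance

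The base process on $\mathbb R^d$ is
$$dX_u=v(X_u,u)\,du+V(u)\,dW_u,\qquad X_0\sim\mathcal N(0,I_d),\qquad 0\le u\le T,$$
with marginal densities $p_u$. A reward $r$ defines the targets $q_u\propto p_u\,e^{r(\cdot,u)}$. A guidance potential $G$ defines the guided process
$$dX^G_u=b(X^G_u,u)\,du+V(u)\,dW_u,\qquad b=v+V^2\nabla G. \tag{1}$$

The following conditions hold throughout. They are the first three of the four conditions in Assumption A.1 of Wang et al.

**Assumption 2.1.**

1. The functions $r$ and $G$ have bounded, jointly continuous derivatives $\partial_t$, $\nabla$ and $\nabla^2$.
2. The drift $v$ is measurable. It is Lipschitz and of linear growth in $x$, uniformly in time.
3. The schedule $V$ is measurable, and $0<V_{\min}\le V\le V_{\max}$.

In particular, $b$ has linear growth and is $L$-Lipschitz in $x$ for some $L$.

### 2.2 Particle Perspective: The Potential

FK-Corrector and AFDPS track the targets $q_u$ by weighting the particles of (1) at the rate
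$$w_{\mathrm{AFDPS}}=\partial_t r-\tfrac12V^2\big(\Delta r+|\nabla r|^2\big)+\nabla r\cdot(v+V^2\nabla G)+V^2\Delta G+V^2\,\nabla\log p\cdot\nabla(G-r). \tag{2}$$

### 2.3 Path Perspective: The Girsanov Weight

URGE gives a trajectory on $[s,t]$ the weight $w_{s,t}$, where
$$\log w_{s,t}=r(X^G_t,t)-r(X^G_s,s)-\int_s^tV\nabla G(X^G_u,u)\cdot dW_u-\frac12\int_s^tV^2|\nabla G(X^G_u,u)|^2du. \tag{3}$$

### 2.4 Implementation

The algorithm moves $N$ particles by Euler steps of (1), on a grid of mesh $\Delta t$. Consider a step of length $\tau$ from $(y,u)$ to $(y',u+\tau)$, driven by $\zeta\sim\mathcal N(0,I_d)$. It multiplies the particle's weight by
$$\beta=\exp\Big(r(y',u+\tau)-r(y,u)-\sqrt\tau\,V(u)\nabla G(y,u)\cdot\zeta-\tfrac12\tau V^2(u)|\nabla G(y,u)|^2\Big).$$
Resampling is multinomial and resets the weights to one. We write $M^N_t(\varphi)$ for the self-normalized weighted average of $\varphi$ at the last grid time $t$.

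## 3 Theoretical Analysis: From Path Weights to Particle Weights

We first record the terminal law, which is the subject of Theorem 3.1 of Wang et al. The two regimes below are those of their Algorithm 1 and their Appendix A.

**Theorem 3.1 (Terminal law).** *Let $v$ and $V$ be continuous in time. Start the particles at time $s$ as independent draws from a law $\mu$ with all exponential moments, and let $X$ be the base process with $X_s\sim\mu$. For bounded continuous $\varphi$,*
$$M^N_t(\varphi)\longrightarrow\frac{\mathbb E\big[e^{r(X_t,t)-r(X_s,s)}\varphi(X_t)\big]}{\mathbb E\big[e^{r(X_t,t)-r(X_s,s)}\big]}\quad\text{in }L^1$$
*in each of the following regimes.*

*(a) Resampling occurs at every step, and $N\to\infty$ is followed by $\Delta t\to0$.*

*(b) Resampling occurs with conditional probability at most a fixed constant $\Lambda$ times the step length, and $N\to\infty$, $\Delta t\to0$ jointly or in either order.*

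*For $\mu=q_s$ the limit is $\int\varphi\,q_t$.*

The proof is in Appendix B.1.

A conditional expectation given $X^G_t$ depends on the law of $X^G_s$, so that law must be specified. Call a family of probability densities $(\rho_u)_{t_0\le u\le t}$ **admissible** if it is positive and uniformly bounded, and $\rho_u(x)$ and $\nabla\rho_u(x)$ are jointly continuous. Wang et al. assume that their densities are smooth. The regularity we need is in fact automatic.

**Lemma 3.2 (Admissible densities).** *On every $[t_0,t]\subset(0,T]$, the targets $q_u$ are admissible. So are the marginals of (1) started at time $0$ from $\mathcal N(0,I_d)$ or from $q_0$. For these families, the conditional expectation in (5) below has a version continuous in $x$.*

The proof is in Appendix B.2.

Call $t$ **regular** if, as $s\uparrow t$, the averages of $V^2$ and of each $v(x,\cdot)$ over $[s,t]$ tend to their values at $t$. Every $t>0$ is regular when these functions are left-continuous. In general almost every $t$ is regular: apply Lebesgue's differentiation theorem at rational $x$ and use the Lipschitz bound.

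We can now state the main result.

**Theorem 3.3 (Equivalence of path and particle weights).** *Let $(\rho_u)_{t_0\le u\le t}$ be admissible. For each $s\in[t_0,t)$, run (1) from $X^G_s\sim\rho_s$. Put*
$$\lambda_\rho=\partial_t r+v\cdot\nabla r+\tfrac12V^2\big(|\nabla r|^2-\Delta r\big)+V^2\Delta G+V^2\,\nabla\log\rho\cdot\nabla(G-r). \tag{4}$$
*Then, as $s\uparrow t$, uniformly for $x$ in compact sets,*
$$\mathbb E\big[w_{s,t}\mid X^G_t=x\big]=1+\int_s^t\lambda_\rho(x,u)\,du+o(t-s). \tag{5}$$
*In particular, if $t$ is regular and $\rho_t\propto p_t\,e^{r(\cdot,t)}$, then for every $x$*
$$\lim_{s\uparrow t}\frac{\mathbb E[w_{s,t}\mid X^G_t=x]-1}{t-s}=w_{\mathrm{AFDPS}}(x,t). \tag{6}$$
*These statements hold for the version of the conditional expectation constructed in the proof, and for any version continuous in $x$.*

The proof is in Appendix A.

Equation (6) is Theorem 3.3 of Wang et al. Its two qualifications are absent from their printed statement, and neither can be dropped.

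- **The starting law.** Their statement calls $p$ the density of the guided process. Their proof instead takes that density to be proportional to $p\,e^r$, as in (6). This is the relevant case for SMC, where the resampled particles approximate $\rho_s=q_s$. Under the literal reading $\rho=p$, formula (5) gives the limit $w_{\mathrm{AFDPS}}+V^2\nabla r\cdot\nabla(r-G)$. Thus (5) settles both readings.
- **Regular times.** If $V$ is only measurable, changing it at the single time $t$ can change the right side of (6) but not the left. Formula (5) holds at every $t$.

## 4 Example

Take $d=1$, $v=G=0$, $V=1$ and $r(x,t)=x$. Then $p_t=\mathcal N(0,1+t)$ and $q_t=\mathcal N(1+t,1+t)$, while
$$w_{s,t}=e^{X^G_t-X^G_s},\qquad w_{\mathrm{AFDPS}}(x,t)=\frac{x}{1+t}-\frac12 .$$
Suppose $X^G_s\sim\mathcal N(m_s,1+s)$, and put $\delta=t-s$. Given $X^G_t=x$, the increment is Gaussian with mean $\delta(x-m_s)/(1+t)$ and variance $\delta(1+s)/(1+t)$. The left side of (6) is therefore
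$$\frac{x-m_t}{1+t}+\frac12 .$$
Starting from $q_s$ gives $m_t=1+t$ and recovers $w_{\mathrm{AFDPS}}$. Starting from the guided marginal gives $m_t=0$ and yields $w_{\mathrm{AFDPS}}+1$. Both values agree with (5).

## 5 Conclusion

The equivalence between path and particle weights reduces to a second-order Gaussian calculation. The Laplacians come from Itô's correction and the Hessian term of a Taylor expansion. The score comes from the correlation between the first-order changes in the weight and in the starting density.

## Appendix A. Proof of Theorem 3.3

Write $h=r-G$ and $\delta=t-s$.

**Step 1: Removing the stochastic integral.** Apply Itô's formula to $G(X^G_u,u)$ and substitute in (3). This gives $w_{s,t}=F(X^G)$, where for any continuous path $y$
$$\log F(y)=h(y_t,t)-h(y_s,s)+\int_s^tc(y_u,u)\,du,\qquad c=\partial_tG+v\cdot\nabla G+\tfrac12V^2\big(\Delta G+|\nabla G|^2\big). \tag{7}$$

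**Step 2: Changing variables to the endpoint.** Let $B_u=\int_u^tV\,dW$ for $s\le u\le t$. For a fixed path $B$, let $Y=Y^x$ solve the ordinary integral equation
$$Y_u=x-\int_u^tb(Y_\tau,\tau)\,d\tau-B_u .$$
The guided path is $Y^x$ with $x=X^G_t$.

The equation can be solved uniquely from either end, and $B$ cancels in the difference of two solutions. By Gronwall's inequality, $x\mapsto Y^x_s$ and its inverse are both $e^{L\delta}$-Lipschitz. They therefore change volumes by a factor between $e^{-dL\delta}$ and $e^{dL\delta}$. By the Fubini and Radon–Nikodym theorems, the substitution $y=Y^x_s$ turns $dy\,\mathbb P(dB)$ into $J(x,B)\,dx\,\mathbb P(dB)$, for a measurable $J$ with values in $[e^{-dL\delta},e^{dL\delta}]$.

Since $X^G_s$ is independent of $B$, every measurable path functional $\Phi\ge0$ satisfies
$$\mathbb E\,\Phi(X^G)=\int\mathbb E\big[\Phi(Y^x)\,\rho_s(Y^x_s)\,J\big]\,dx. \tag{8}$$
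Take $\Phi(y)=f(y_t)F(y)$ and then $\Phi(y)=f(y_t)$, with $f\ge0$ arbitrary. We obtain a version of the conditional expectation, defined at every $x$:
$$\mathbb E[w_{s,t}\mid X^G_t=x]-1=\frac{\mathbb E[(F(Y)-1)R]}{\mathbb E[R]},\qquad R=J\,\frac{\rho_s(Y_s)}{\rho_s(x)}. \tag{9}$$

**Step 3: Expanding.** Let $x$ range over a compact set. Put
$$\xi=B_s\sim\mathcal N(0,\sigma^2I_d),\qquad \sigma^2=\int_s^tV^2du,\qquad S=\delta^{-1/2}\sup_u|B_u| .$$
By the reflection principle, $\sup_s\mathbb E\,e^{aS}<\infty$ for every $a$.

For a random quantity $Z$, write $Z=O(\delta^k)$ if $|Z|\le C\delta^ke^{CS}$, with $C$ independent of $s$, $x$ and $B$. Write $Z=o(\delta^k)$ if, in addition, $Z/\delta^k\to0$ uniformly in $x$ and on each event $\{S\le a\}$. These symbols multiply in the usual way. They also survive taking expectations, as one sees by splitting at $S=a$ and letting $a\to\infty$.

Gronwall's inequality gives $\sup_u|Y_u-x|\le C\sqrt\delta\,(1+S)$. Hence
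$$x-Y_s=\xi+\int_s^tb(x,u)\,du+O(\delta^{3/2}),\qquad |\log F(Y)|\le C\sqrt\delta\,(1+S). \tag{10}$$

Below, functions are evaluated at $(x,t)$, or at $(x,u)$ inside a time integral. Set $A=\partial_th+b\cdot\nabla h+c$. Taylor's formula in (7) gives
$$\log F(Y)=\nabla h\cdot\xi+\int_s^tA\,du-\tfrac12\,\xi^\top\nabla^2h\,\xi+o(\delta).$$
The remainder is $o(\delta)$ because the derivatives of $h$ are bounded and continuous, and $c(\cdot,u)$ has linear growth and is locally uniformly continuous, uniformly in $u$. Using (10) and $|e^z-1-z-z^2/2|\le|z|^3e^{|z|}$, we get
$$F(Y)-1=\nabla h\cdot\xi+\int_s^tA\,du+\tfrac12(\nabla h\cdot\xi)^2-\tfrac12\,\xi^\top\nabla^2h\,\xi+o(\delta). \tag{11}$$

This is $O(\sqrt\delta)$, so we need $R$ only up to $o(\sqrt\delta)$. Being uniformly bounded and locally Lipschitz, the densities satisfy $|\rho_s(y)-\rho_s(x)|\le C|y-x|$ for all $y$. The mean value theorem, the continuity of $\rho$ and $\nabla\rho$, and $J=1+O(\delta)$ then give
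$$R=1-\nabla\log\rho\cdot\xi+o(\sqrt\delta). \tag{12}$$

Multiply (11) by (12), and use $\mathbb E\,\xi=0$ and $\mathbb E\,\xi\xi^\top=\sigma^2I_d$:
$$\mathbb E[(F(Y)-1)R]=\int_s^tA\,du+\sigma^2\Big(\tfrac12|\nabla h|^2-\tfrac12\Delta h-\nabla h\cdot\nabla\log\rho\Big)+o(\delta).$$
The bracket is jointly continuous, so it can be moved inside $\sigma^2=\int_s^tV^2du$ at a cost of $o(\delta)$. Since $G+h=r$, the resulting integrand is
$$\partial_tr+v\cdot\nabla r+\tfrac12V^2|\nabla G+\nabla h|^2+\tfrac12V^2(\Delta G-\Delta h)-V^2\nabla h\cdot\nabla\log\rho=\lambda_\rho .$$
Also $\mathbb E[R]=1+o(1)$, so (9) yields (5). A continuous version agrees with ours almost everywhere. The integral in (5) is continuous in $x$, so that version obeys the same estimate at every point.

Finally, $\lambda_\rho$ is affine in $(v,V^2)$ with continuous coefficients. At a regular time, its average over $[s,t]$ therefore tends to $\lambda_\rho(x,t)$. Substituting $\nabla\log\rho_t=\nabla\log p_t+\nabla r$ turns (4) into (2), which proves (6). ∎

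## Appendix B. Remaining Proofs for Section 3

### B.1 Terminal Law

This is the usual induction for SMC; see Del Moral (2004) and Wu et al. (2023).

*Proof of Theorem 3.1.* Let $\bar X$ be the Euler chain of the base process. Completing the square shows that $\beta$ is $e^{r(y',u+\tau)-r(y,u)}$ times the ratio of the base and guided Gaussian transition densities. For grid times $u<u'$, let $\beta_{u,u'}$ be the product of the weights along a guided Euler path $\bar X^G$. Then, exactly,
$$Q_{u,u'}f(y):=\mathbb E_y\big[\beta_{u,u'}f(\bar X^G_{u'})\big]=\mathbb E_y\big[e^{r(\bar X_{u'},u')-r(y,u)}f(\bar X_{u'})\big].$$
These kernels compose. Put $\eta_u=\mu Q_{s,u}/\mu Q_{s,u}1$.

Call $f$ *tame* if $|f(y)|\le Ce^{C|y|}$ with $C$ independent of the grid. The reward has linear growth. The products of Gaussian density ratios have uniformly bounded fourth moments, since $V\nabla G$ is bounded. By the discrete Gronwall inequality, either chain is bounded by $C(1+|y|+Z)$, where $Z$ has uniformly Gaussian tails. Hence, if $f$ is tame, so are $Q_{u,u'}f$ and $y\mapsto\mathbb E_y[(\beta_{u,u'}f(\bar X^G_{u'}))^2]$. With Jensen's inequality, we also get $C^{-1}\le\mu Q_{s,u}1\le C$.

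Fix a deterministic schedule with at most $m$ resampling times. Write $\epsilon_N$ for any error such that $\sqrt N\epsilon_N$ is tight, uniformly over $N$, grids and such schedules. Let $\eta^N_u$ be the empirical measure at the initial time or just after a resampling. We claim that
$$\eta^N_u(f)=\eta_u(f)+\epsilon_N\quad\text{for all tame }f.$$

At $u=s$ this is Chebyshev's inequality. Suppose it holds at $u$, and let $u'$ be the next resampling time, or $t$ if there is none. The particles move independently given their positions at $u$, so the conditional Chebyshev inequality gives
$$\frac1N\sum_i\beta^{(i)}_{u,u'}f\big(\bar X^{G,(i)}_{u'}\big)=\eta^N_u(Q_{u,u'}f)+\epsilon_N=\eta_u(Q_{u,u'}f)+\epsilon_N .$$
Divide by the same identity for $f=1$, whose main term is at least $C^{-2}$. We obtain $M^N_{u'}(f)=\eta_{u'}(f)+\epsilon_N$. Resampling adds a centered error of conditional variance at most $M^N_{u'}(f^2)/N$, which closes the induction. In particular, $M^N_t(\varphi)=\eta_t(\varphi)+\epsilon_N$.

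In regime (a) the grid is fixed while $N\to\infty$, so this applies directly. In regime (b), make the resampling decisions with independent uniform variables, and condition on them. Only a step whose uniform is at most $\Lambda$ times its length can trigger resampling. The number $m$ of such steps has mean at most $\Lambda T$. The run coincides with one of $2^m$ runs with deterministic schedules, driven by the same remaining randomness. Markov's inequality for $m$ and a union bound give $M^N_t(\varphi)-\eta_t(\varphi)\to0$ in probability, uniformly over grids.

The Euler scheme converges in $L^2$ for coefficients that are continuous in time and uniformly Lipschitz in space. By the exponential moment bounds, $\eta_t(\varphi)$ then tends to the stated ratio as $\Delta t\to0$. Since $\varphi$ is bounded, convergence in probability gives convergence in $L^1$. For $\mu=q_s$, the factor $e^{-r(X_s,s)}$ cancels the initial tilt and leaves $\int\varphi\,q_t$. ∎

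### B.2 Admissible Densities

This is a standard heat kernel argument. Menozzi et al. (2020) give much sharper estimates.

*Proof of Lemma 3.2.* Call $f$ *rapidly decaying* if $e^{a|x|}f(x)$ is bounded for every $a$. Start (1) at time $s$ from a positive, continuous, rapidly decaying density $f$. We show that its marginals $f_u$ decay rapidly, uniformly in $u$, and are admissible on compact subintervals of $(s,T]$. Taking $G=0$ covers the base process.

*Bounds.* Formula (8) holds for any starting density. Applied on $[s,u]$, it shows that $f_u(x)$ is almost everywhere within a factor $e^{dLT}$ of the positive continuous function $\mathbb E f(Y^x_s)$. Gronwall's inequality gives $|x|\le C(1+|Y^x_s|+\sup|B|)$, and the uniform rapid decay follows.

*Regularity.* Change time so that $V=1$, and extend the drift by zero past the final time. The drift, still denoted by $b$, remains uniformly Lipschitz. The bounded function $\phi(x,u)=f_u(x)$ solves $(\partial_u-\frac12\Delta)\phi=-\operatorname{div}(b\phi)$ in distributions. For a cutoff $\chi\in C_c^\infty$ supported after the starting time,
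$$(\partial_u-\tfrac12\Delta)(\chi\phi)=g_0+\operatorname{div}g_1,$$
where
$$g_0=(\partial_u\chi+\tfrac12\Delta\chi+b\cdot\nabla\chi)\phi,\qquad g_1=-(\chi b+\nabla\chi)\phi .$$
Both are bounded and compactly supported. With $\Gamma_\tau$ the heat kernel,
$$(\chi\phi)(\cdot,u)=\int_0^\infty\big[\Gamma_\tau*g_0(\cdot,u-\tau)+\nabla\Gamma_\tau*g_1(\cdot,u-\tau)\big]\,d\tau. \tag{13}$$
For $k=0,1$ we have
$$\|\nabla^k\Gamma_\tau\|_1\le C\tau^{-k/2},\qquad\|\nabla^k\Gamma_\tau(\cdot+z)-\nabla^k\Gamma_\tau\|_1\le C|z|^{1/2}\tau^{-k/2-1/4}.$$
So (13) is jointly continuous, and $\frac12$-Hölder in $x$ uniformly in $u$. Since $\chi$ is arbitrary, $g_1$ is also $\frac12$-Hölder in $x$. As $\int\nabla^2\Gamma_\tau=0$, it follows that $\|\nabla^2\Gamma_\tau*g_1\|_\infty\le C\tau^{-3/4}$.

The gradient of (13) restricted to $\tau>\varepsilon$ is jointly continuous, and by these bounds it converges uniformly as $\varepsilon\to0$. Hence $\nabla\phi$ is jointly continuous. Weak continuity of the marginals shows that this version of $\phi$ is the density at every time, and the lower bound makes it positive.

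*The stated families.* Multiplication by $e^{\pm r}$ preserves rapid decay and the regularity just proved. The normalizer $\int p_ue^{r(\cdot,u)}$ is positive and continuous in $u$. Thus all the families in the lemma are admissible.

Finally, Girsanov's theorem applies because $V\nabla G$ is bounded. It gives
$$\mathbb E[w_{s,t}\mid X^G_t=x]=e^{r(x,t)}\,\frac{g(x)}{g^G(x)},$$
where $g$ is the base evolution of $\rho_se^{-r(\cdot,s)}$ to time $t$, and $g^G$ is the guided evolution of $\rho_s$. Both are positive and continuous by what we have shown, so this version is continuous. ∎
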